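# Recovering a Lipschitz function from its secants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bagirov and Ganjehlou introduced the r-secants of a locally Lipschitz function on $\mathbb{R}^n$, and the convex hull of their limits, as substitutes for the Clarke subdifferential. The Clarke subdifferential does not determine a Lipschitz function. We show that for $n\ge 2$ the limit set of secants contains the Clarke subdifferential almost everywhere, and that it nevertheless determines every locally Lipschitz function up to a constant. The gradient is recovered almost everywhere by an explicit formula, which is Lipschitz stable. For $n\ge2$, the secant sets with radii in a given family determine all locally Lipschitz functions if and only if the family contains arbitrarily small radii. The coordinate rule in the definition of a secant matters: the limit set of its rotation invariant analogue does not determine the function.

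Keywords: nonsmooth analysis, secant, subdifferential, integration of subdifferentials, Lipschitz functions.

Mathematical Subject Classification (2000): 49J52, 26B05, 52A20.

## 1 Introduction

Consider the following integration problem. A set $Tf(x)\subset\mathbb{R}^n$ is attached to every locally Lipschitz function $f$ and every point $x$. Is it true that

$$Tf(x)=Th(x)\ \text{ for all } x\in\mathbb{R}^n\quad\Longrightarrow\quad f-h\ \text{ is constant?}\tag{1}$$

For the Clarke subdifferential, (1) holds within many classes of functions, including convex functions [12], regular and semismooth functions [7], and essentially smooth functions [2]; see also [15]. It fails in general [13]. In fact, a generic function with Lipschitz constant 1 has the unit ball as its Clarke subdifferential at every point [4]. The limiting subdifferential has the same defect [3], and there are large linear spaces of such examples [8].

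Smaller objects, such as the Fréchet and Michel–Penot [11] subdifferentials, satisfy (1) for a simple reason: they reduce to the gradient almost everywhere. The earlier positive results known to us for sets containing the Clarke subdifferential all restrict the class of functions.

Bagirov and Ganjehlou [1] define an r-secant by changing one coordinate of a Clarke subgradient so that the mean value identity holds. They use the convex hull $S_r^cf(x)$ of the r-secants to test stationarity and to find descent directions. Convergence of their method is studied further in [10]. They also introduce a limit set $S_0^cf(x)$. They prove that it lies in $\partial f(x)$ if $f$ is semismooth, and equals $\partial f(x)$ if $f$ is also regular. This suggests that secant sets should lose as much information as Clarke subdifferentials do.

In this paper we solve Problem (1) for the secant sets of arbitrary locally Lipschitz functions. For $n\ge2$ the results are the following.

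1. At almost every $x$, the set $S_0^cf(x)$ is an explicit enlargement of $\partial f(x)$, and $S_r^cf(x)$ converges to it as $r\downarrow0$ (Theorem 1 and Corollary 1).
2. At almost every $x$, the gradient $\nabla f(x)$ can be computed from the single convex set $S_0^cf(x)$. Thus (1) holds. Moreover, the distance between the limit sets of $f$ and $h$ is equivalent to the Lipschitz constant of $f-h$ (Theorem 3).
3. The sets $S_r^cf$, $r\in\Lambda$, determine all locally Lipschitz functions if and only if $\inf\Lambda=0$ (Theorem 4). On the line, by contrast, two incommensurable radii suffice.
4. If the subgradient is corrected along the chord instead of along a coordinate axis, then (1) fails for the resulting limit set (Proposition 6).

The paper is arranged in the following way. Section 2 collects definitions and two auxiliary facts. The limit set is computed in Section 3, and the gradient is recovered from it in Section 4. Section 5 deals with prescribed radii and Section 6 with the rotation invariant secant. Section 7 contains concluding remarks.

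## 2 Preliminaries

This section fixes the notation and recalls the construction of [1].

We write $\|\cdot\|$ for the Euclidean norm, $S_1$ for its unit sphere and $e_1,\dots,e_n$ for the standard basis. The vector $\pi_iu=u-u_ie_i$ is $u$ with its $i$-th coordinate replaced by zero. The Hausdorff distance with respect to $\|\cdot\|_\infty$ is denoted by $d$.

A locally Lipschitz function $f$ is differentiable almost everywhere. Its Clarke subdifferential $\partial f$ has nonempty convex compact values, is locally bounded and has a closed graph. Also $\partial(f+h)\subset\partial f+\partial h$, with equality if $h$ is continuously differentiable [6].

For $g\in S_1$ let $I(g)=\{i:|g_i|=\|g\|_\infty\}$. Note that $|g_i|\ge n^{-1/2}$ for $i\in I(g)$. Given $i\in I(g)$, $v\in\mathbb{R}^n$ and $\tau\in\mathbb{R}$, put

$$\sigma(v,\tau,g,i)=v+\frac{\tau-\langle v,g\rangle}{g_i}\,e_i .\tag{2}$$

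This is the only vector $s$ with $\pi_is=\pi_iv$ and $\langle s,g\rangle=\tau$.

**Definition 1** ([1]) *An r-secant of $f$ at $x$ in the direction $g\in S_1$ is any vector $\sigma(v,\tau_r(g),g,i)$, where $i\in I(g)$, $v\in\partial f(x+rg)$ and*

$$\tau_r(g)=r^{-1}[f(x+rg)-f(x)].$$

*The set of all r-secants at $x$ is $S_rf(x)$. The set $S_0f(x)$ consists of all limits of $r_k$-secants at $x$, where $r_k\downarrow0$ and the direction is fixed along the sequence. The convex hulls of these sets are $S_r^cf(x)$ and $S_0^cf(x)$.*

We shall use the following consequence of the spherical maximal theorem, due to Stein [14] for $n\ge3$ and to Bourgain [5] for $n=2$.

**Spherical differentiation theorem.** *Let $n\ge2$ and let $\varphi$ be a bounded Borel function on $\mathbb{R}^n$. For almost every $x$, the mean of $\varphi$ over the sphere with centre $x$ and radius $r$ tends to $\varphi(x)$ as $r\downarrow0$.*

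Our counterexamples need a function of the kind used in [13]. We obtain it by the category argument of [4].

**Proposition 1** *There is a 1-periodic function $F:\mathbb{R}\to\mathbb{R}$ with Lipschitz constant 1 such that:*

*(a) $\limsup_{t'\to t}|F(t')-F(t)|/|t'-t|=1$ for every $t$;*

*(b) for every $\varepsilon>0$, each of the sets $\{F'>1-\varepsilon\}$ and $\{F'<-1+\varepsilon\}$ has positive measure in every interval.*

*In particular, $\partial F(t)=[-1,1]$ for all $t$.*

**Proof:** The 1-periodic functions with Lipschitz constant at most 1 form a complete space in the uniform metric. Fix an integer $m\ge1$. The piecewise affine functions whose slopes alternate between $1$ and $-1$, on pieces shorter than $1/(4m)$, are dense in this space.

Any $F$ sufficiently close to such a function has two properties. Every $t$ is an endpoint of a chord of length less than $1/m$ whose slope exceeds $1-1/m$ in absolute value. Every interval of length $1/m$ contains a chord of slope greater than $1-1/m$ and a chord of slope less than $-1+1/m$. By Baire's theorem some $F$ has these properties for all $m$. This gives (a) and (b). □

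## 3 The limit set of r-secants

Here we compute $S_0^cf(x)$ at almost every point. In this section and the next, $n\ge2$.

**Definition 2** *Let $A\subset\mathbb{R}^n$ be nonempty and compact. The vectors*

$$\pi_ju\pm\|\pi_ju\|_1e_j,\qquad u\in A,$$

*are called generators of type $j$. The convex hull of the generators of all types $j=1,\dots,n$ is denoted by $C(A)$.*

The set $C(A)$ is compact, and $C(-A)=-C(A)$. We call $g\in S_1$ *diagonal* if $|g_l|=n^{-1/2}$ for all $l$.

**Proposition 2** *Let $K\subset\mathbb{R}^n$ be nonempty and compact and let $p\in\mathbb{R}^n$. Every vector*

$$\sigma(v,\langle p,g\rangle,g,j),\qquad v\in K,\ g\in S_1,\ j\in I(g),\tag{3}$$

*belongs to $p+C(K-p)$. If $w$ is a generator of $C(K-p)$, then $p+w$ has the form (3) with a diagonal $g$.*

**Proof:** Put $u=v-p$. By (2), the vector (3) equals

$$p+\pi_ju-\Big(\sum_{l\ne j}u_l\,\frac{g_l}{g_j}\Big)e_j .$$

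Since $|g_l/g_j|\le1$, the sum lies between $-\|\pi_ju\|_1$ and $\|\pi_ju\|_1$. Both values are attained at diagonal directions. □

**Theorem 1** *Let $n\ge2$ and let $f:\mathbb{R}^n\to\mathbb{R}$ be locally Lipschitz. Then for almost every $x$*

$$S_0^cf(x)=\nabla f(x)+C\big(\partial f(x)-\nabla f(x)\big)\tag{4}$$

*and*

$$\lim_{r\downarrow0}d\big(S_r^cf(x),S_0^cf(x)\big)=0.\tag{5}$$

**Proof:** For a closed ball $D$ with rational centre and radius, let

$$E_D=\{y:\partial f(y)\cap D\ne\emptyset\}.$$

This set is closed. We claim that almost every $x\in E_D$ has the following properties.

(a) For every diagonal $g$ there are arbitrarily small $r>0$ with $x+rg\in E_D$.

(b) The normalized surface measure of $\{g\in S_1:x+rg\in E_D\}$ tends to 1 as $r\downarrow0$.

For a fixed $g$, the points of $E_D$ at which (a) fails form a Borel set. On each line parallel to $g$ they are endpoints of gaps of a closed set, so there are countably many of them. Fubini's theorem gives (a). Property (b) is the spherical differentiation theorem for the indicator function of $E_D$.

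There are countably many balls $D$. Hence almost every $x$ is a point of differentiability of $f$ at which (a) and (b) hold for all $D$ with $x\in E_D$. Fix such a point, and put

$$p=\nabla f(x),\qquad K=\partial f(x),\qquad C=p+C(K-p).$$

As $r\downarrow0$, we have $\tau_r(g)\to\langle p,g\rangle$ uniformly in $g$. By upper semicontinuity, the sets $\partial f(x+rg)$ eventually lie in any given neighbourhood of $K$. The map (2) is Lipschitz in $(v,\tau)$, uniformly in $(g,i)$. Proposition 2 therefore yields

$$\sup\{\operatorname{dist}(s,C):s\in S_r^cf(x)\}\to0.\tag{6}$$

In particular, $S_0^cf(x)\subset C$.

Now take a vector $z=\sigma(v,\langle p,g\rangle,g,j)$ with $v\in K$ and $g$ diagonal. By Proposition 2, $C$ is the convex hull of such vectors. Apply (a) to a sequence of balls that contain $v$ and have radii tending to zero. We obtain $r_k\downarrow0$ and $v^k\in\partial f(x+r_kg)$ with $v^k\to v$. The secants $\sigma(v^k,\tau_{r_k}(g),g,j)$ converge to $z$. Thus $z\in S_0f(x)$, and (4) is proved.

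Finally, let $\varepsilon>0$ and choose a ball $D\ni v$ of radius less than $\varepsilon$. The set

$$\Omega=\{g'\in S_1:\ \|g'-g\|<\varepsilon,\ j\in I(g')\}$$

has positive surface measure. By (b), for every sufficiently small $r$ there are $g'\in\Omega$ and $v'\in\partial f(x+rg')\cap D$. The corresponding r-secant is within $O(\varepsilon)+o(1)$ of $z$. Hence $\operatorname{dist}(z,S_rf(x))\to0$.

It follows that $\operatorname{dist}(s,S_r^cf(x))\to0$ for every $s\in C$. These distance functions are equi-Lipschitz and $C$ is compact, so the convergence is uniform on $C$. Together with (6) this gives (5). □

The inclusion proved in [1] for semismooth functions is therefore reversed almost everywhere.

**Corollary 1** *Let $f$ be locally Lipschitz. If $n\ge2$, then $\partial f(x)\subset S_0^cf(x)$ for almost every $x$. If $n\ge3$, then for almost every $x$ the two sets are equal if and only if $\partial f(x)$ is a singleton.*

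**Proof:** Let (4) hold at $x$ and put $A=\partial f(x)-\nabla f(x)$, so that $0\in A$. For $u\in A$ choose $j$ with $|u_j|$ minimal. Then $|u_j|\le\|\pi_ju\|_1$. So $u$ lies between its two generators of type $j$, and $A\subset C(A)$.

These generators have $\ell_1$-norm $2\|\pi_ju\|_1\ge2(1-1/n)\|u\|_1$. Let $n\ge3$ and $A\ne\{0\}$, and take $u\in A$ of maximal $\ell_1$-norm. Its generators have larger norm, so they are not in $A$. If $A=\{0\}$, then $C(A)=A$. □

## 4 Recovery of the gradient

We now show that a set of the form $p+C(A)$ determines the point $p$, although $A$ is unknown.

Let $A$ be nonempty and compact, and let $C=p+C(A)$. Denote by $[c_i-b_i,\,c_i+b_i]$ the range of the $i$-th coordinate on $C$. Thus $c$ is the centre of the smallest coordinate box containing $C$. Put

$$\rho_i=\max_{u\in A}\|\pi_iu\|_1,\qquad \alpha_i^\pm=\max_{u\in A}(\pm u_i).$$

**Proposition 3** *If $c_i\ne p_i$, then*

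$$c_l=p_l\quad\text{and}\quad b_l\ge b_i+|c_i-p_i|\qquad\text{for all } l\ne i.$$

*If $c_i>p_i$, then $\alpha_i^+>\rho_i$.*

**Proof:** The $i$-th coordinate of a generator is $\pm\|\pi_iu\|_1$ for type $i$, and $u_i$ for any other type. Hence

$$\max_{w\in C(A)}(\pm w_i)=\max\{\rho_i,\alpha_i^\pm\}.\tag{7}$$

Replacing $C$ by $-C$ if necessary, assume that $c_i>p_i$. Then (7) gives $\alpha_i^+>\rho_i$ and $\alpha_i^+=b_i+c_i-p_i$. For $l\ne i$ we have

$$\alpha_l^\pm\le\rho_i<\alpha_i^+\le\rho_l .$$

By (7), the $l$-th coordinate ranges over $[-\rho_l,\rho_l]$ on $C(A)$. So $c_l=p_l$ and $b_l=\rho_l\ge\alpha_i^+$. □

Thus the box gives all coordinates of $p$ except at most one. To find the remaining coordinate, define for $q\in\mathbb{R}^n$

$$U_i(C,q)=\max_{s\in C}\big(\|\pi_i(s-q)\|_1+3s_i\big)-2\max_{s\in C}\big(\|\pi_i(s-q)\|_\infty+s_i\big),$$

$$V_i(C,q)=-U_i(-C,-q).$$

These numbers depend on $q$ only through $\pi_iq$.

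**Proposition 4** *For every $i$,*

$$V_i(C,p)\le p_i\le U_i(C,p).$$

*The right inequality is an equality if $c_i>p_i$. The left one is an equality if $c_i<p_i$.*

**Proof:** By reflection it suffices to consider $U_i$. Put

$$\Phi(w)=\|\pi_iw\|_1+3w_i,\qquad\Psi(w)=\|\pi_iw\|_\infty+w_i .$$

Then

$$U_i(C,p)-p_i=\max_{C(A)}\Phi-2\max_{C(A)}\Psi.$$

Both functions are convex, so their maxima are attained at generators.

Let $w$ be a generator of type $j\ne i$ associated with $u\in A$. Put $\beta=\sum_{l\ne i,j}|u_l|$, so that $\beta\le\rho_i$. Then

$$w_i=u_i,\qquad\|\pi_iw\|_\infty=|u_i|+\beta,\qquad\|\pi_iw\|_1=|u_i|+2\beta .$$

For a generator of type $i$ put $t=\|\pi_iu\|_1$, so that $t\le\rho_i$. There are four cases.

| Generator | $\Psi$ | $\Phi$ |
|---|---|---|
| type $j\ne i$, $u_i\ge0$ | $2u_i+\beta$ | $2\Psi$ |
| type $j\ne i$, $u_i<0$ | $\beta$ | $2\Psi+2u_i$ |
| type $i$, sign $+$ | between $t$ and $2t$ | $4t$ |
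| type $i$, sign $-$ | at most $0$ | $-2t$ |

In the second and fourth rows $\Psi\le\rho_i$. The third row contains a generator with $\Psi\ge\rho_i$. So the maximum of $\Psi$ is attained in the first or the third row, where $\Phi\ge2\Psi$. This proves that $U_i(C,p)\ge p_i$.

Suppose that $c_i>p_i$. By Proposition 3 and the first row,

$$\max\Psi\ge2\alpha_i^+>2\rho_i .$$

Generators of type $i$ then satisfy $\Phi\le4\rho_i<2\max\Psi$. All other generators satisfy $\Phi\le2\Psi$. Hence $\max\Phi\le2\max\Psi$, and $U_i(C,p)=p_i$. □

**Theorem 2** *Let $n\ge2$, and let $C=p+C(A)$ and $C'=p'+C(A')$, where $A$ and $A'$ are nonempty compact sets.*

*(i) If $i$ is any index for which $b_i$ is minimal, then*

$$p_l=c_l\ \ (l\ne i),\qquad p_i=\operatorname{median}\{V_i(C,c),\ c_i,\ U_i(C,c)\}.\tag{8}$$

*(ii) $\|p-p'\|_\infty\le(2n+7)\,d(C,C')$.*

**Proof:** (i) If $c_l\ne p_l$ for some $l\ne i$, then Proposition 3 gives $b_i>b_l$, which is impossible. So $\pi_ic=\pi_ip$, and Proposition 4 applies with $c$ in place of $p$ as the second argument. In each of the cases $c_i=p_i$, $c_i>p_i$ and $c_i<p_i$ it shows that the median is $p_i$.

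(ii) Let $\varepsilon=d(C,C')$, and use primes for the quantities associated with $C'$. Then $|c_l-c'_l|\le\varepsilon$ and $|b_l-b'_l|\le\varepsilon$ for all $l$. By symmetry it is enough to bound $p_i'-p_i$ from above for an arbitrary index $i$.

If $p_i\ge c_i-2\varepsilon$ and $p_i'\le c_i'+2\varepsilon$, then $p_i'-p_i\le5\varepsilon$. Otherwise we may assume that $p_i<c_i-2\varepsilon$. Indeed, replacing the pair $(C,C')$ by $(-C',-C)$ interchanges the two conditions and preserves $p_i'-p_i$.

For $l\ne i$, Proposition 3 gives $p_l=c_l$ and $b_l>b_i+2\varepsilon$. Hence $b_l'>b_i'$. Proposition 3, applied to $C'$, now gives $p_l'=c_l'$. Consequently $\|\pi_i(p-p')\|_\infty\le\varepsilon$.

When $(C,p)$ is replaced by $(C',p')$, the first maximum in the definition of $U_i$ changes by at most $2(n-1)\varepsilon+3\varepsilon$. The second changes by at most $3\varepsilon$. By Proposition 4,

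$$p_i'\le U_i(C',p')\le U_i(C,p)+(2n+7)\varepsilon=p_i+(2n+7)\varepsilon .$$

□

We can now answer Problem (1) for the limit set.

**Theorem 3** *Let $n\ge2$ and let $f,h:\mathbb{R}^n\to\mathbb{R}$ be locally Lipschitz. For almost every $x$, the gradient $\nabla f(x)$ is given by (8) with $C=S_0^cf(x)$, and*

$$\|\nabla f(x)-\nabla h(x)\|_\infty\le(2n+7)\,d\big(S_0^cf(x),S_0^ch(x)\big).\tag{9}$$

*If $\ell=\operatorname{ess\,sup}\|\nabla f-\nabla h\|_\infty\in[0,\infty]$, then*

$$\frac{\ell}{2n+7}\le\operatorname*{ess\,sup}_x\,d\big(S_0^cf(x),S_0^ch(x)\big)\le(2n-1)\,\ell .\tag{10}$$

*In particular, $S_0^cf=S_0^ch$ almost everywhere if and only if $f-h$ is constant.*

**Proof:** Theorems 1 and 2 give the formula for the gradient, the estimate (9) and the left inequality in (10).

For the right inequality assume that $\ell<\infty$. Then $\partial(f-h)(x)\subset[-\ell,\ell]^n$, so $d(\partial f(x),\partial h(x))\le\ell$ for every $x$. Consider the vector

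$$p+\pi_j(v-p)\pm\|\pi_j(v-p)\|_1e_j ,$$

and let $p$ and $v$ each change by at most $\ell$ in the maximum norm. Its $j$-th coordinate changes by at most $\ell+2(n-1)\ell$, and every other coordinate by at most $\ell$. Now apply (4).

The last assertion follows because a locally Lipschitz function whose gradient vanishes almost everywhere is constant. □

**Remark 1** Let $n=2$ and $f(x)=F(x_1)$, with $F$ from Proposition 1. Then $f$ and $-f$ have the same Clarke subdifferential $[-e_1,e_1]$ at every point. Almost everywhere $\theta=F'(x_1)$ equals $1$ or $-1$, and (4) gives

$$S_0^cf(x)=\operatorname{co}\{(\theta,0),\ (-\theta,2),\ (-\theta,-2)\}.$$

The gradient is the apex of this triangle.

**Remark 2** The proof of Theorem 1 uses only that $\partial f$ is locally bounded, has a closed graph and has nonempty values. Theorem 2 holds for arbitrary nonempty compact sets. Therefore (8) and (9) remain valid if the subgradients in Definition 1 are taken from any mapping with these three properties. Different mappings may be used for $f$ and $h$. This covers the outer estimates that the Clarke calculus provides for nonregular functions, whenever they have these properties.

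**Remark 3** For $n=1$ we have $S_0f(x)=\{f'(x)\}$ at every point of differentiability, so (1) is immediate.

## 5 Secants with prescribed radii

The method of [1] works with positive radii, so we next ask which radii are needed. Call a nonempty set $\Lambda\subset(0,\infty)$ *determining* if, for all locally Lipschitz $f$ and $h$ on $\mathbb{R}^n$, the equalities

$$S_r^cf(x)=S_r^ch(x),\qquad x\in\mathbb{R}^n,\ r\in\Lambda,\tag{11}$$

imply that $f-h$ is constant.

For averages over discs, two suitably chosen radii determine a function [16]. For secants with $n\ge2$, even a half-line of radii is not enough.

**Proposition 5** *Let $n\ge2$ and $a>0$. There are distinct, compactly supported Lipschitz functions $f$ and $h$ such that*

$$S_rf(x)=S_rh(x)\qquad\text{for all } x\in\mathbb{R}^n\text{ and all } r\ge a .$$

**Proof:** Replacing $f$ by $\lambda f(\cdot/\lambda)$ turns r-secants at $x$ into $\lambda r$-secants at $\lambda x$. So we may assume that $a=10$.

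With $F$ from Proposition 1, let

$$G(z)=k^{-1}\sum_{j=1}^nF(kz_j),$$

where $k$ is so large that $|G|\le1/20$. By Proposition 1(b), every vertex of the cube $[-1,1]^n$ is a limit of gradients of $G$ at points tending to any given $z$. Thus $\partial G(z)=[-1,1]^n$ for all $z$.

Let $R=\{z:2\le\|z\|\le3\}$. Choose a smooth function $\chi$ that equals 1 near $R$ and vanishes outside $\{3/2\le\|z\|\le4\}$. Put

$$f_0(z)=\chi(z)\big[14(\|z\|-5/2)+20\,G(z)\big].$$

Then

$$f_0\le-6\ \text{ on }\{\|z\|=2\},\qquad f_0\ge6\ \text{ on }\{\|z\|=3\},\tag{12}$$

$$\partial f_0(z)\supset[-6,6]^n\qquad\text{for } z\in R.\tag{13}$$

Let $u\not\equiv0$ vanish outside the closed unit ball and have Lipschitz constant at most $1/(3\sqrt n)$. In particular, $|u|\le1$. Define

$$f=f_0+u,\qquad h=f_0-u .$$

By symmetry it suffices to show that every $s\in S_rf(x)$, $r\ge10$, belongs to $S_rh(x)$. Let $g$ be the direction of $s$, let $i$ be its index, and put $y=x+rg$.

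*Case 1: $\|x\|\le1$.* Both functions vanish near the sphere with centre $x$ and radius $r$. Hence $s=-u(x)e_i/(rg_i)$. Since $h(x)=-u(x)$, this is an r-secant of $h$ in the direction $-g$.

*Case 2: $\|x\|>1$ and $\|y\|>1$.* The functions agree at $x$ and near $y$. So $s$ is an r-secant of $h$ in the direction $g$.

*Case 3: $\|x\|>1$ and $\|y\|\le1$.* Now $\|x\|\ge9$, so $f(x)=h(x)=u(x)=0$. Near $y$ we have $f=u$. Thus $s$ is an r-secant of $u$, and (2) gives

$$\|s\|\le\frac{1+2\sqrt n}{3\sqrt n}\le1,\qquad\langle s,y-x\rangle=u(y).$$

Consider on $R$ the continuous function

$$\zeta(z)=f_0(z)-\langle s,z-x\rangle=f_0(z)-u(y)-\langle s,z-y\rangle .$$

We have $|\zeta-f_0|\le5$ on $R$. By (12), $\zeta$ is negative on the inner boundary of $R$ and positive on the outer boundary.

The sphere with centre $x$ and radius $r$ is path connected, because $n\ge2$. It contains $y$ and the point $2x-y$, whose norm is at least 19. Hence it contains an arc in $R$ joining the two boundary components. At some point $z$ of this arc, $\zeta(z)=0$, that is,

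$$h(z)-h(x)=\langle s,z-x\rangle .$$

By (13), $s\in\partial h(z)$. Apply Definition 1 to $h$ in the direction $(z-x)/r$ with the subgradient $v=s$. The correction in (2) vanishes, so $s\in S_rh(x)$. □

**Theorem 4** *Let $\Lambda\subset(0,\infty)$ be nonempty.*

*(i) For $n\ge2$, the set $\Lambda$ is determining if and only if $\inf\Lambda=0$.*

*(ii) For $n=1$, it is determining if and only if there is no $\rho>0$ with $\Lambda\subset\rho\mathbb{Z}$.*

*Both statements remain true if $S_r^c$ is replaced by $S_r$ in (11).*

**Proof:** Equality of the sets $S_r$ implies equality of their convex hulls. It is therefore enough to prove sufficiency for $S_r^c$ and necessity for $S_r$.

(i) Let $\inf\Lambda=0$ and let (11) hold. Letting $r\to0$ within $\Lambda$ and using (5), we get $S_0^cf=S_0^ch$ almost everywhere. By Theorem 3, $f-h$ is constant. Necessity follows from Proposition 5 with $a=\inf\Lambda$.

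(ii) The set $S_rf(x)$ consists of the forward and backward difference quotients. So the midpoint of $S_r^cf(x)$ is $[f(x+r)-f(x-r)]/(2r)$. Thus (11) implies that $f-h$ has period $2r$ for every $r\in\Lambda$. If $\Lambda$ lies in no set $\rho\mathbb{Z}$, these periods generate a dense subgroup of $\mathbb{R}$, and the continuous function $f-h$ is constant. If $\Lambda\subset\rho\mathbb{Z}$, then adding a $\rho$-periodic Lipschitz function to $f$ changes no r-secant with $r\in\Lambda$. □

## 6 The role of the coordinate rule

The choice of a coordinate in Definition 1 makes secants depend on the basis. A rotation invariant way to enforce the mean value identity is to correct the subgradient along the chord:

$$s=v+\big(\tau_r(g)-\langle v,g\rangle\big)\,g,\qquad v\in\partial f(x+rg).\tag{14}$$

This is the correction used in the discrete gradient of Gonzalez [9]. Define $S_0^\perp f(x)$ in the same way as $S_0^cf(x)$, with (14) in place of the r-secants. The analogue of Theorem 3 is false for this set.

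**Proposition 6** *Let $n\ge2$ and $f(x)=F(x_1)$, with $F$ from Proposition 1. For every $x$, both $S_0^\perp f(x)$ and $S_0^\perp(-f)(x)$ are equal to the closed Euclidean unit ball.*

**Proof:** The function $-F$ also has the properties in Proposition 1, so it suffices to consider $f$. In (14) we have $v=\alpha e_1$ and $\tau_r(g)=\theta g_1$ with $\alpha,\theta\in[-1,1]$. Every $\alpha\in[-1,1]$ is admissible. Hence

$$s=\frac{\theta+\alpha}{2}\,e_1+\frac{\theta-\alpha}{2}\,(2g_1g-e_1).$$

Since $2g_1g-e_1$ is a unit vector, $\|s\|\le\max\{|\alpha|,|\theta|\}\le1$.

By Proposition 1(a), there are signs $\theta,\kappa\in\{-1,1\}$ and a sequence $t_k\downarrow0$ such that

$$\frac{F(x_1+\kappa t_k)-F(x_1)}{\kappa t_k}\to\theta .$$

For a direction $g$ with $\kappa g_1>0$, take $r_k=t_k/|g_1|$ and $\alpha=-\theta$. The vectors (14) converge to $\theta(2g_1g-e_1)$. As $g$ runs over this open hemisphere, the limits cover the unit sphere except for the point $-\theta e_1$. That point is obtained from any direction with $g_1=0$. Taking the convex hull gives the unit ball. □

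## 7 Conclusions

We have shown that the limit set of r-secants determines every locally Lipschitz function up to a constant, although for $n\ge2$ it contains the Clarke subdifferential almost everywhere. The coordinate correction enlarges the subdifferential in a way that marks the position of the gradient. This position can be recovered explicitly and stably. The rotation invariant correction loses the information.

For $n\ge2$, arbitrarily small radii are both necessary and sufficient for recovery. The counterexample for larger radii is nonsmooth, and its two functions differ only on a ball smaller than the radii used. We do not know whether, for $n\ge2$, two globally Lipschitz functions with the same sets $S_r^c$ for one radius must differ by a bounded function.
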